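# A Short Proof That the Hopfield Model Can Have Exponentially Many Spurious Memories

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Bruck and Roychowdhury proved, in four theorems, that storing suitable orthogonal vectors by the outer-product method creates exponentially many stable states. We give short, self-contained proofs of all four. The central theorem states that when the $s$ coordinate vectors of the $s$-dimensional cube are stored, all their odd majority mixtures are stable and distinct. We derive it from one symmetry and one parity observation, without computing any overlap.**

## I. Introduction

A Hopfield network [6] has $n$ nodes, and a *state* is a vector $U\in\{1,-1\}^n$. To store the states $V_1,\dots,V_s$, the outer-product method sets all thresholds to zero and uses the weight matrix

$$W=\sum_{i=1}^{s}\left(V_iV_i^T-I_n\right).$$

A state $U$ is *stable* if $U=\operatorname{sgn}(WU)$, where the sign is taken entrywise and $\operatorname{sgn}(0)=1$. In particular, $U$ is stable if $U_j(WU)_j>0$ at every node $j$. A stable state that was not stored is a *spurious memory*.

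Bruck and Roychowdhury [3] showed that the number of spurious memories can be exponential in $s$ even for orthogonal vectors. We reprove their results, keeping their numbering, in the following form (logarithms are to base 2).

1) *Few vectors* (Theorem 1). If $2^s$ divides $n$, some set of $s$ orthogonal vectors gives at least $(3^s-(-1)^s)/2$ stable states. The statement in [3] is the case of odd $s$ and $n=2^s$.
2) *An intermediate number of vectors* (Theorem 2). If $s<n$ are both powers of 2, some set of $s$ orthogonal vectors gives exactly $2^s$ stable states.
3) *Many vectors* (Theorems 3 and 4). If 4 divides $n$, the states in the span of any $n-1$, $n-2$ or $n-3$ orthogonal vectors, all of which are stable, can be counted exactly. If $n\ge4$ is a power of 2, some set of $n-\log n-1$ orthogonal vectors gives at least $\binom{n/2}{n/4}$ stable states. The bound in [3] is $2^{n/4}$.

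The main simplification is in Theorem 1, the only one of the four whose stable states leave the span of the stored vectors. Its proof in [3] evaluates the overlaps of a majority vector with the stored vectors as binomial coefficients, by counting ties. It then needs an estimate of these coefficients, which is left to the reader, and it obtains distinctness from the polynomial representation of Boolean functions. Our proof uses none of these steps. Symmetry shows that the nonzero overlaps have a common size $c$. The inequality $c>s$ follows from the fact that $c$ is even while the number of vectors being mixed is odd. Distinctness is then immediate.

Majority mixtures go back to Amit, Gutfreund and Sompolinsky [2], who studied finitely many random vectors as $n\to\infty$. Identity (2) below is the finite form of their expression for the overlap as a mean absolute value. In their limit the term $-sI_n$ is negligible; the parity step is what controls it here. According to [3], Akra [1] proved Theorem 1 for $s=3,5,7$. Gayrard [5] treats a larger family of mixtures of random vectors rigorously, again for $n\to\infty$ and with binomial formulas for the overlaps. The ideas borrowed for Theorems 2–4 are credited where they are used.

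Section II contains the proofs, and Section III records some consequences.

## II. Combinatorial Results

As is customary (see, e.g., [5]), we read the stored vectors node by node. The *label* of node $j$ is

$$x_j=(V_1(j),\dots,V_s(j))\in\{1,-1\}^s .$$

The weight between distinct nodes $j$ and $l$ is $x_j\cdot x_l$. The *overlap vector* of a state $U$ is

$$m=(V_1^TU,\dots,V_s^TU)=\sum_{j=1}^n U_jx_j ,$$

and the definition of $W$ reads

$$(WU)_j=x_j\cdot m-sU_j. \tag{1}$$

We begin with few vectors. When $2^s$ divides $n$, let $X_1,\dots,X_s$ be the vectors obtained by using every point of $\{1,-1\}^s$ equally often as a label. They are orthogonal, and for $n=2^s$ they are the coordinate functions of the cube.

**Theorem 1:** Let $s\ge1$, let $2^s$ divide $n$, and store $X_1,\dots,X_s$. For $\beta\in\{1,0,-1\}^s$ with an odd number of nonzero entries, put

$$U_\beta=\operatorname{sgn}\Big(\sum_{i=1}^s\beta_iX_i\Big).$$

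Then every $U_\beta$ is stable, and the $U_\beta$ are distinct. Their number is $(3^s-(-1)^s)/2$, which equals $(3^s+1)/2$ for odd $s$.

*Proof:* The plan is to show that the overlap vector of $U=U_\beta$ is $c\beta$ with $c>s$. Let $w$ be the number of nonzero entries of $\beta$. Each $\beta\cdot x_j$ is odd, so $|\beta\cdot x_j|\ge1$, and

$$m=\sum_j\operatorname{sgn}(\beta\cdot x_j)\,x_j .$$

A signed permutation of the coordinates that fixes $\beta$ permutes the labels and preserves $\beta\cdot x$, so it fixes $m$. Negating a coordinate with $\beta_i=0$ gives $m_i=0$. Exchanging $\beta_ie_i$ and $\beta_ke_k$, where $\beta_i,\beta_k\ne0$ and the $e_i$ are the unit vectors, gives $\beta_im_i=\beta_km_k$. Thus $m=c\beta$. The number $c$ is a sum of $n$ signs, so it is even. Moreover,

$$cw=\beta\cdot m=\sum_j|\beta\cdot x_j|\ \ge\ 2^s\ >\ s(s-1). \tag{2}$$

(The last inequality holds because an $s$-set has $2^{s-1}>\binom s2$ subsets of even size.)

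Since $c$ is even and $w$ is odd, they are *different* positive integers. If both were at most $s$, their product would be at most $s(s-1)$, contrary to (2). As $w\le s$, we conclude that $c>s$. By (1),

$$U_j(WU)_j=c\,|\beta\cdot x_j|-s>0$$

at every node, so $U$ is stable.

The states are distinct because $m=c\beta$ with $c>0$ recovers $\beta$ from $U$. Their number is $\sum_{w\text{ odd}}\binom sw2^w=(3^s-(-1)^s)/2$. □

For the intermediate case, the labels can be chosen so that the network falls apart into independent pieces. This picture appears in the first concluding remark of [3], and it is a complete proof by itself. For $a=2^k$, let $H_a$ be the $k$th Kronecker power of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. Its rows are orthogonal, and so are its columns.

**Theorem 2:** Let $n=2^p$ and $0\le k<p$. There are $2^k$ orthogonal vectors in $\{1,-1\}^n$ whose network has exactly $2^{2^k}$ stable states.

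*Proof:* Put $a=2^k$. Split the nodes into $a$ groups of size $n/a\ge2$, and label the nodes of the $l$th group by the $l$th column of $H_a$. The stored vectors are the rows of $H_a$ with each entry repeated $n/a$ times, so they are orthogonal. The weights are $a$ inside a group and $0$ between groups. Hence $(WU)_j=a(\sigma-U_j)$, where $\sigma$ is the sum of $U$ over the group of $j$.

A state that is constant on each group is therefore stable. In a stable state no group contains both signs, since this would require $\sigma-1\ge0$ and $\sigma+1<0$. So there are exactly $2^a$ stable states. □

We turn to many vectors. If the $V_i$ are orthogonal, then $\sum_iV_iV_i^T$ is $n$ times the orthogonal projection onto their span. Consequently,

$$WU=(n-s)U\quad\text{for every $U$ in the span,} \tag{3}$$

and for $s<n$ every state in the span is stable, as observed in [3]. It remains to count such states.

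The next theorem is proved in [3] by three counts, each of which starts from a $\pm1$ basis of the orthogonal complement. We use the projection onto the complement instead. It treats the three cases together and does not assume that such a basis exists. The argument is akin to those used to complete partial Hadamard matrices [7], but we need no completion theorem.

**Theorem 3:** Let $r\in\{1,2,3\}$. Let $n$ be even if $r=1$, and a multiple of 4 otherwise. The number of states in the span of any $s=n-r$ orthogonal vectors in $\{1,-1\}^n$ is

$$\binom{n}{n/2}\quad(r=1),\qquad \binom{n/2}{n/4}^2\quad(r=2),\qquad \sum_{i=0}^{n/4}\binom{n/4}{i}^4\quad(r=3).$$

*Proof:* Put $Q=nI_n-\sum_iV_iV_i^T$, so that $U$ is in the span exactly when $QU=0$. We have $Q_{jj}=r$, and $Q_{jl}=-x_j\cdot x_l\equiv r\pmod 2$ for $j\ne l$.

Since $Q^2=nQ$, columns $j$ and $l$ of $Q$ have inner product $nQ_{jl}$. By the Cauchy–Schwarz inequality, $|Q_{jl}|\le r$, with equality exactly when the two columns agree up to sign. Thus the relation $|Q_{jl}|=r$ divides the nodes into classes.

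Negating a label negates the corresponding row and column of $Q$ and does not change the count. We use this freedom to normalize $Q$.

- For $r\le2$, make the entries within each class equal to $r$. By parity, all other entries are $0$, and for $r=1$ there are no others.
- For $r=3$, the number $s$ is odd, so we can give every label an even number of $-1$'s. Two labels then differ in an even number of places, so $Q_{jl}\equiv-s\equiv3\pmod4$. The entries are therefore $3$ within a class and $-1$ elsewhere.

The equation $\sum_lQ_{jl}^2=nr$ now shows that each class has size $n$, $n/2$ or $n/4$, for $r=1,2,3$ respectively.

Let $\sigma_C$ be the sum of $U$ over the class $C$, and let $j\in C$. For $r\le2$ we have $(QU)_j=r\sigma_C$, so $QU=0$ says that $U$ has equally many $1$'s and $-1$'s in each class. For $r=3$ we have $(QU)_j=4\sigma_C-\sum_D\sigma_D$, so $QU=0$ says that $U$ has the same number $i$ of $1$'s in all four classes. These conditions give the three formulas. □

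The last theorem is again a matter of symmetry. It uses states that are constant on antipodal pairs, a standard device in the counting of correlation-immune functions (see [8]).

**Theorem 4:** Let $n=2^p$ with $p\ge2$, and let $X_1,\dots,X_p$ be the coordinate functions of $\{1,-1\}^p$. At least $\binom{n/2}{n/4}\ge2^{n/4}$ states are orthogonal to the all-1 vector and to every $X_i$.

*Proof:* Split the cube into its $n/2$ pairs $\{x,-x\}$. Let $U$ be $1$ on half of the pairs and $-1$ on the others. The entries of $U$ sum to zero, and each pair contributes zero to $X_i^TU$. There are $\binom{n/2}{n/4}$ choices of $U$, and $\binom{2q}{q}=\prod_{i=1}^q\frac{q+i}{i}\ge2^q$. □

The entrywise products of the subsets of $\{X_1,\dots,X_p\}$ are the $n$ orthogonal rows of $H_n$. The states of Theorem 4 therefore lie in the span of the $n-p-1$ products with at least two factors. By (3), they are stable when these products are stored, and they remain stable when further rows of $H_n$ are stored, as long as fewer than $n$ are used in all.

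## III. Conclusion

All four theorems of [3] follow directly from the node labels, with no polynomial representation. We close with three remarks.

*1) Every number of vectors:* Let $n$ be a power of 2, let $1\le s<n$, and let $a$ be the largest power of 2 not exceeding $s$. The $a$ vectors of Theorem 2 are rows of $H_n=H_a\otimes H_{n/a}$, and they span all vectors that are constant on each group. Store them together with any $s-a$ other rows. By (3), the network has at least $2^a>2^{s/2}$ stable states.

*2) Copies of a network:* Suppose that $t$ orthogonal vectors $V_i$ give the matrix $W_0$ and $K$ stable states. Store the $at$ orthogonal vectors $h\otimes V_i$, where $h$ runs over the rows of $H_a$. Since $\sum_h hh^T=aI_a$, the new matrix is $aI_a\otimes W_0$, which has $K^a$ stable states. Starting from Theorem 1 with three vectors on eight nodes, we obtain, for $s=3\cdot2^k$ and $n=8s/3$, at least $14^{s/3}>2.4^s$ stable states.

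*3) Boolean functions:* The states counted in Theorem 4 are the 1-resilient Boolean functions. The bound given there is chosen for the brevity of its proof. Their number is known asymptotically by much longer arguments; see [4] and the work of Denisov discussed in it.
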